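\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Two-dimensional Newton's Problem\\
of Minimal Resistance without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In Newton's problem of minimal resistance one looks for the body of
height $H$ and radius $r$ that is slowed least by a rarefied medium.
In dimension two, Silva and Torres solved the problem for monotone
profiles, and observed that without monotonicity Newton's integral has
no global minimum. That integral, however, is the resistance only when
each particle hits the body once. Here we solve the two-dimensional
problem for the actual resistance, among all bodies whose front is a
graph, with no assumption of monotonicity, concavity or symmetry. We
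also determine which distributions of outgoing velocities such bodies
can produce. The results are: (i) with any number of impacts, the
closure of the set of distributions is given by two linear
inequalities, and the least resistance is attained exactly when
$H/r\ge\sqrt{2+\sqrt5}$; (ii) with a single impact, the set of
distributions is given by an explicit family of inequalities, and the
least resistance is always attained, by the triangle alone when
$H/r\ge 1.6899\ldots$ and by infinitely many profiles, all of which we
find, otherwise. In both cases the least resistance is obtained in
closed form for all $H$ and $r$.
\end{abstract}

\begin{center}
{\bf 2020 Mathematics Subject Classification:} 49Q10 (49K30, 37C83).
\end{center}

\section{Introduction}

Newton's aerodynamical problem asks for the shape, of given length and
width, that meets the least resistance in a medium of non-interacting
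particles which are at rest and are reflected elastically. Newton's
solution is a convex body of revolution. Buttazzo, Ferone and Kawohl
\cite{BFK} proposed to replace convexity by the weaker requirement that
each particle hits the body only once, and much is now known about
non-convex bodies in dimension three. The cases that have been solved
include: bodies of revolution with a single impact \cite{CL1,CL2};
bodies of revolution with overhangs and multiple impacts \cite{PA};
non-symmetric bodies bounded by a graph, for which the infimum is the
same with one impact as with many \cite{P16}.

Our subject is the problem in dimension two, for a body of height $H$
and width $2r$. Silva and Torres \cite{ST} proved that among monotone
profiles the least resistance is $r-H/2$ if $H\le r$, and
$r^3/(r^2+H^2)$, the resistance of the triangle, if $H\ge r$. Without
monotonicity they obtained only a local result: the triangle is a weak
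local minimizer when $H>r/\sqrt3$. The planar problem has also been
studied with thermal motion \cite{PT}, for oscillating convex bodies
\cite{LP}, and on Riemannian surfaces \cite{Lo}. Two works are closest
to ours. Mainini, Monteverde, Oudet and Percivale \cite{MMOP} solved it
for profiles whose second derivative is bounded above by a small
constant. Akopyan and Plakhov \cite{AP} proved that a single-impact
hollow in a half-plane has resistance at least
$\pi/2-2\arctan(1/2)=\arctan(3/4)$ per unit width, the value being
attained by two arcs of parabolas. The same arcs appear in the radial
solutions of Comte and Lachand-Robert \cite{CL1}.

We treat all profiles of given width and height, first with any number
of impacts and then with one. In each case we describe all the
distributions of outgoing velocities, up to closure in the first case
and exactly in the second (Theorems~\ref{th:multi} and
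\ref{th:single}). Resistance is one linear functional of this
distribution, and lift is another. We then find the least resistance
and all the minimizers (Theorems~\ref{th:multimin} and
\ref{th:singlemin}). For $H=r$, for example, the value $0.5\,r$ of
\cite{ST} drops to about $0.416\,r$ with one impact and to about
$0.350\,r$ with many. Thus, in contrast with dimension three, repeated
impacts do reduce the resistance of a graph. The plan of describing the
scattering measures before minimizing over them is borrowed from
Plakhov's work on rotating bodies \cite{P09}.

\section{Multiple-impact and single-impact problems}

Fix $r,H>0$. A \emph{profile} is an absolutely continuous function
$y:[-r,r]\to[0,H]$ with $y(\pm r)=0$. It bounds the body
$B=\{(x,z): |x|<r,\ z<y(x)\}$, on which particles fall with velocity
$(0,-1)$. A trajectory is a broken line that does not enter $B$. Its
vertices, the \emph{impacts}, are points of the graph where $\dot y$
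exists. At an impact the velocity $v$ satisfies $\langle v,n\rangle<0$,
where $n$ is the outer unit normal, and it is replaced by
$v-2\langle v,n\rangle n$. As in \cite{P16}, merely touching the graph
is not an impact. A profile is \emph{admissible} if, for almost every
$x\in(-r,r)$, the particle falling at abscissa $x$ has a trajectory
with finitely many impacts, and its final velocity is a measurable
function of $x$.

Since $n$ points upwards, every impact increases the vertical component
of the velocity (a fact familiar in optics, see e.g.\ \cite{Du}). So
the final velocity is not $(0,-1)$, and it equals $V(s(x))$ for a unique
$s(x)\in\R$, where
\[
V(s)=\frac{(-2s,\,1-s^2)}{1+s^2}\,.
\]
The velocity after the first impact is $V(\dot y(x))$. The
\emph{distribution} $\nu_y$ of an admissible profile is the image of
Lebesgue measure on $[-r,r]$ under $s(\cdot)$. It is a measure on $\R$
of mass $2r$. Newton's problem is
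\begin{equation}\label{eq:R}
R[y]=\frac12\int_{-r}^r f(s(x))\,dx=\frac12\int f\,d\nu_y
\longrightarrow\min\,,\qquad f(s)=\frac1{1+s^2}\,.
\end{equation}
The factor $1/2$ gives the normalization of \cite{ST}, where half of a
symmetric body is considered.

We study two cases: (i) the \emph{multiple-impact problem}, over all
admissible profiles (\S\ref{sec:M}); (ii) the \emph{single-impact
problem}, over the profiles for which almost every particle has one
impact, so that $s=\dot y$ (\S\ref{sec:S}). The second class contains
all concave profiles and all the minimizers of \cite{ST}. Put
\[
t(p)=\frac{1-p^2}{2p}\,,\qquad p>0\,.
\]
This function is strictly decreasing. A particle falling at a point with
$\dot y(x)>0$ has one impact if and only if
\begin{equation}\label{eq:sic}
y(\xi)\le y(x)+t(\dot y(x))\,(x-\xi)\qquad\text{for all }\xi\le x\,.
\end{equation}
The condition for $\dot y(x)<0$ is the mirror image of \eqref{eq:sic}.
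We write $\check\nu$ for the image of a measure $\nu$ under
$s\mapsto-s$, so that the profile $y(-x)$ has distribution
$\check\nu_y$. Weak convergence of measures is tested against bounded
continuous functions.

\section{General results for both problems}

Our estimates rest on a standard fact about running maxima.

\begin{proposition}\label{pr:rec}
Let $\varphi$ be absolutely continuous on $[a,b]$, let
$M(x)=\max_{[a,x]}\varphi$, and call \emph{records} of $\varphi$ the
points of the closed set $E=\{\varphi=M\}$. Then $M$ is absolutely
continuous, $\dot M=\dot\varphi\ge0$ almost everywhere on $E$, and
$\dot M=0$ outside $E$. In particular,
$\int_A\dot\varphi\le M(x)-\varphi(a)$ for every measurable
$A\subset E\cap[a,x]$.
\end{proposition}

\begin{proof}
The increment of $M$ on an interval is non-negative and does not exceed
the variation of $\varphi$ there. The function $M-\varphi\ge0$ vanishes
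on $E$, so its derivative vanishes almost everywhere on $E$. Outside
$E$ the function $M$ is locally constant.
\end{proof}

\begin{proposition}\label{pr:down}
Let $y$ be admissible. Almost every $x$ with $s(x)\ge1$ is a record of
$y$ and satisfies $\dot y(x)\ge s(x)$. If $s(x)>1$, then moreover
$y(\xi)<y(x)$ for $-r<\xi<x$. Consequently,
\begin{equation}\label{eq:down}
\int_{s\ge1}s\,d\nu_y\le H\,,\qquad \int_{s\le-1}|s|\,d\nu_y\le H\,.
\end{equation}
\end{proposition}

\begin{proof}
The vertical component of $V(s)$ is $2f(s)-1$. It increases at each
impact, so $|s(x)|\le|\dot y(x)|$. If $s(x)\ge1$, the final vertical
velocity is not positive, and hence the particle never rises. It
escapes to the left, so it crosses the vertical line through each
$\xi\in(-r,x)$ at a height between $y(\xi)$ and $y(x)$. That height is
less than $y(x)$ if $s(x)>1$. Thus $x$ is a record.
Proposition~\ref{pr:rec} gives $\dot y\ge0$ at almost all such points,
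and then the first inequality in \eqref{eq:down}. The second follows by
symmetry.
\end{proof}

As in \cite{ST}, the height is taken into account by a multiplier. For
$p>0$ let
\[
\lambda=\lambda(p)=\frac{2p}{(1+p^2)^2}\,,\qquad
\eta=\eta(p)=f(p)+\lambda p=\frac{1+3p^2}{(1+p^2)^2}\,.
\]
From the identity
\[
f(s)+\lambda s-\eta=\frac{(s-p)^2\,(2ps+p^2-1)}{(1+s^2)(1+p^2)^2}
\]
we obtain, for $p>1$ and all $s\in\R$,
\begin{equation}\label{eq:tan}
f(s)\ge\eta-\lambda|s|\,,\qquad
\text{with equality exactly when }|s|=p\,.
\end{equation}
On $[1,\infty)$ the function $\eta$ decreases from $1$ to $0$. It takes
the value $\kappa\in(0,1]$ at
\[
p_\kappa=\left(\frac{3-2\kappa+\sqrt{9-8\kappa}}{2\kappa}\right)^{1/2}.
\]
For $p=\max\{p_\kappa,H/r\}$ we have $\eta\le\kappa$, and we define
\begin{equation}\label{eq:Phi}
\Phi_\kappa=\eta r-\lambda H=
\begin{cases}
\kappa r-\lambda(p_\kappa)H & \text{if } H\le p_\kappa r\,,\\[1mm]
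\dfrac{r^3}{r^2+H^2} & \text{if } H\ge p_\kappa r\,.
\end{cases}
\end{equation}
The minimum found in \cite{ST} is $\Phi_1$. Our two problems will lead
to $\kappa=1/2$ and to $\kappa=\arctan(3/4)$.

\section{Multiple-impact problem}\label{sec:M}

We are going to show that, up to closure, \eqref{eq:down} is the only
restriction on $\nu_y$. It is convenient to work first with vertical
walls. A \emph{chain} is a simple polygonal line along which the
abscissa does not decrease. A trajectory of a particle falling on a
chain is \emph{regular} if it has finitely many impacts, all at interior
points of edges, and has no other point in common with the chain.

\begin{proposition}\label{pr:approx}
Consider a chain from $(-r,0)$ to $(r,0)$, with at least one more
vertex, whose other vertices all have heights in $(0,H)$. Suppose that
the particles falling at $x\in X\subset(-r,r)$ have regular
trajectories, with final velocities $V(s(x))$. Then there are admissible
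piecewise linear profiles $y_n$, with vertices tending to those of the
chain, whose final velocities $V(s_n(x))$ satisfy $s_n(x)\to s(x)$ for
all $x\in X$.
\end{proposition}

\begin{proof}
Move the inner vertices slightly, so that the abscissae increase
strictly. Turn each edge slightly, so that its inclination is a rational
multiple of $\pi$, and restore the endpoint by adjusting the lengths of
two non-parallel edges. This gives profiles $y_n$ whose vertices are as
close as we wish to those of the chain. A regular trajectory persists
under small displacements of the vertices, with the same sequence of
edges, and its final velocity varies continuously. Hence $s_n\to s$
on $X$.

Admissibility follows from the usual argument for rational billiards.
The reflections in the directions of the edges generate a finite group,
so the velocities stay in a finite set. By unfolding, at most one
falling particle hits a given finite sequence of edges and then meets a
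given vertex. So only countably many particles meet a vertex. The pairs
(point of the graph, outgoing velocity) carry the finite measure
$|\langle v,n\rangle|\,d\ell$, where $\ell$ is arc length. The passage
from one impact to the next is injective and preserves this measure,
where it is defined. On the set $A$ of pairs produced by first impacts
the measure is $dx$. No pair in $A$ has a predecessor, so the successive
images of $A$ are disjoint, and their measures tend to zero. The measure
of the $j$th image is that of the set of particles with more than $j$
impacts. Thus almost every particle has finitely many impacts. Finally,
$s_n$ is locally constant almost everywhere, and hence measurable.
\end{proof}

The main step is to build a deep well that sends almost all the flow in
prescribed upward directions. Long tubes governed by a rotation of the
circle were used in \cite{BKMP} to build retroreflectors. Here we steer
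many beams at once, by a linear flow on a torus.

\begin{proposition}\label{pr:well}
Let $s_1,\dots,s_N\in(-1,1)\setminus\{0\}$ be such that the numbers
$c_i=1/t(|s_i|)$ are linearly independent over $\mathbb{Q}$, and let
$C\ge\max c_i$. There is a chain of width $N+3C+3$ with the following
properties:
\begin{itemize}
\item[(i)] its first and last edges are horizontal and lie at its
greatest height;
\item[(ii)] it has edges $T_1,\dots,T_N$, each of width one, such that
every particle falling on the interior of $T_i$ has a regular trajectory
with final velocity $V(s_i)$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $w_j=3C+1+j$ and $z_1=0$. The heights $z_{j+1}>z_j+|s_j|$ will be
chosen one after another. The chain begins with the vertices
\[
(-1,z_{N+1}),\quad(0,z_{N+1}),\quad(0,0),\quad(w_0,0)\,.
\]
For $j=1,\dots,N$ it continues with the edge $T_j$, from $(w_{j-1},z_j)$
to $(w_j,z_j+|s_j|)$, and with a vertical edge up to $(w_j,z_{j+1})$. It
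ends at $(w_N+1,z_{N+1})$.

Call \emph{beam $i$} the set of particles falling on the interior of
$T_i$. They leave $T_i$ with velocity $V(|s_i|)$. As long as they hit
only vertical edges, they travel a horizontal distance $c_i$ per unit of
height gained. We arrange by induction that the following holds.

\smallskip\noindent
$(P_j)$\ \emph{Each beam $i\le j$ reaches the height $z_{j+1}$ having
met, after $T_i$, only interior points of vertical edges. At that height
it has velocity $V(s_i)$ and fills an interval of length at most $C+1$
contained in $(C,w_j-C)$.}
\smallskip

The statement $(P_0)$ is void. Assume $(P_{j-1})$. Between the heights
$z_j$ and $z_j+|s_j|$ the beams $i<j$ move horizontally by less than
$C$. They stay in $0<x<w_{j-1}$ and meet nothing. Beam $j$ reaches the
height $z_j+|s_j|$ freely, inside $(w_{j-1}-C,w_j)$. So at that height
each of the $j$ beams has a single velocity and fills a subinterval of
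$(0,w_j)$ of length at most $C+1$.

From there on the beams move between the walls $x=0$ and $x=w_j$. Give a
particle at abscissa $x$ the phase $x$ or $-x$ in $\R/2w_j\mathbb{Z}$,
according as it moves to the right or to the left. Beam $i$ is then an
arc of length at most $C+1$, and a gain $\ell$ in height rotates this
arc by $c_i\ell$. By Kronecker's theorem, the half-line
$\{\ell(c_1,\dots,c_j):\ell>0\}$ is dense in $(\R/2w_j\mathbb{Z})^j$.
The arcs $(C,w_j-C)$ and $(C-w_j,-C)$ are longer than $C+1$. Hence there
is one $\ell>0$ that brings every beam with $s_i<0$ into the first arc
and every beam with $s_i>0$ into the second. With
$z_{j+1}=z_j+|s_j|+\ell$ we get $(P_j)$. The statement $(P_N)$
gives (ii).
\end{proof}

\begin{theorem}\label{th:multi}
A measure $\nu$ on $\R$ of mass $2r$ is a weak limit of distributions of
admissible profiles if and only if
\begin{equation}\label{eq:two}
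\int_{s>1}s\,d\nu\le H\qquad\text{and}\qquad
\int_{s<-1}|s|\,d\nu\le H\,.
\end{equation}
The profiles can be taken piecewise linear.
\end{theorem}

\begin{proof}
The function equal to $s$ for $s>1$ and to zero elsewhere is
non-negative and lower semicontinuous. So necessity follows from
\eqref{eq:down} and symmetry.

For sufficiency, the set of weak limits being closed, we may first
approximate $\nu$. Round $s$ towards zero on a fine finite grid, move
any atoms at $0$ and $\pm1$ slightly into $(-1,1)\setminus\{0\}$, and
take a convex combination with $2r\delta_{1/2}$, the latter having small
weight. We may thus assume that $\nu$ has finite support, not containing
$0$ or $\pm1$, that $\mu=\nu((-1,1))>0$, and that both integrals in
\eqref{eq:two} are less than some $h<H$.

Start from $(-r,0)$ with a vertical edge. Continue with one edge of
slope $s$ and width $\nu(\{s\})$ for each atom $s>1$, in decreasing
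order of slope. Choose the length of the vertical edge so that this side
ends at height $h$. Build the right side in the same way, from $(r,0)$
and the atoms $s<-1$. A gap of width $\mu$ remains at height $h$.

For each $N$ choose $s_1,\dots,s_N$ as in Proposition~\ref{pr:well},
with $C$ independent of $N$, so that $\frac{\mu}{N}\sum\delta_{s_i}$
tends to the restriction of $\nu$ to $(-1,1)$. This is possible because
rational independence holds on a dense set of $N$-tuples. Fill the gap
with equal reduced copies of the well, with their tops at height $h$,
taking so many that they stay above height zero.

The whole chain lies on or below the line containing any sloping edge of
a side. So the particles falling inside such an edge, of slope $s$, have
regular trajectories with final velocity $V(s)$. The beams leaving the
wells rise above height $h$ and meet nothing more. The remaining
particles have total width $\mu(3C+3)/(N+3C+3)$. We apply
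Proposition~\ref{pr:approx} and let $N\to\infty$.
\end{proof}

We can now minimize the resistance. Take $\kappa=1/2$, so that
$p_{1/2}=\sqrt{2+\sqrt5}$, and let $p=\max\{p_{1/2},H/r\}$. For $|s|<1$
we have $f(s)>1/2\ge\eta$. By \eqref{eq:tan} and \eqref{eq:down}, every
admissible profile satisfies
\begin{equation}\label{eq:lowM}
2R[y]\ge2\eta r-\lambda\int_{|s|\ge1}|s|\,d\nu_y\ge2\Phi_{1/2}\,.
\end{equation}
On the other hand, the measure
\begin{equation}\label{eq:optM}
\nu=\frac Hp\,(\delta_p+\delta_{-p})
+\Big(r-\frac Hp\Big)(\delta_1+\delta_{-1})
\end{equation}
satisfies \eqref{eq:two}, and $\int f\,d\nu=2\Phi_{1/2}$. By
Theorem~\ref{th:multi} the infimum is $\Phi_{1/2}$.

Equality throughout \eqref{eq:lowM} forces
$\nu_y=\frac Hp(\delta_p+\delta_{-p})$. The total mass being $2r$, this
requires $H=pr$, that is, $H\ge p_{1/2}r$. The set $\{s=p\}$ then has
measure $r$. By Propositions~\ref{pr:rec} and \ref{pr:down}, on this set
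$\dot y\ge p$ and the integral of $\dot y$ is at most $H=pr$, so
$\dot y=p$ almost everywhere there. Likewise $\dot y=-p$ on $\{s=-p\}$.
The strict inequality in Proposition~\ref{pr:down} and its mirror image
show that the first set lies to the left of the second. Hence $y$ is the
triangle, and we have proved the following.

\begin{theorem}\label{th:multimin}
The infimum in the multiple-impact problem is $\Phi_{1/2}$:
\begin{itemize}
\item if $H\ge\sqrt{2+\sqrt5}\;r$, it equals $r^3/(r^2+H^2)$, and the
triangle $y=H(1-|x|/r)$ is the only minimizer;
\item if $H<\sqrt{2+\sqrt5}\;r$, it equals $r/2-\lambda(p_{1/2})H$,
where $\lambda(p_{1/2})\approx0.1501$, and it is not attained.
\end{itemize}
\end{theorem}

\begin{remark}
For any bounded continuous function $c$, Theorem~\ref{th:multi} turns
the minimization of $\int c\,d\nu_y$ into a linear programme over the
measures of mass $2r$, with the two constraints \eqref{eq:two}. The lift
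$L=\frac12\int sf(s)\,d\nu_y$ is a functional of this kind. By moving
mass between $\delta_1$ and $\delta_{-1}$ in \eqref{eq:optM} we see that
every lift with $|L|\le\frac12(r-H/p)$ is approached along a sequence
that minimizes the resistance.
\end{remark}

\section{Single-impact problem}\label{sec:S}

Let $y$ now be a single-impact profile, with maximum $h=y(x_*)$. Put
$m(x)=\max_{[-r,x]}y$ for $x\le x_*$, and $m(x)=\max_{[x,r]}y$ for
$x\ge x_*$. The components $(a,b)$ of the open set $\{y<m\}$ will be
called \emph{hollows}. On a hollow, $y<y(a)=y(b)$.

Consider one hollow, translated so that $(a,b)=(0,w)$ and $y(0)=y(w)=0$.
Condition \eqref{eq:sic} at $\xi=0$ and its mirror image give
$|\dot y|<1$ almost everywhere. Let $0<p<1$. Since $t$ is decreasing,
\eqref{eq:sic} shows that almost every $x$ with $\dot y(x)\ge p$ is a
record of the function $y(x)+t(p)x$. So Proposition~\ref{pr:rec} gives,
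for $0<x_0\le w$,
\begin{equation}\label{eq:shadow}
\int_{\{0<x<x_0,\ \dot y\ge p\}}\big(\dot y+t(p)\big)\,dx
\le M_{t(p)}(x_0)\,,\qquad
M_\tau(x_0)=\max_{0\le x\le x_0}\big(y(x)+\tau x\big)\,.
\end{equation}
This is a form of the conservation of projected area used in the optics
of rough surfaces (see \cite{He}). Note that $M_\tau(w)=\tau w$ for
$\tau\ge0$.

Let $\mathcal K$ be the set of finite measures $\gamma$ on $(-1,1)$ such
that $\int s\,d\gamma=0$ and both $\gamma$ and $\check\gamma$ satisfy
\begin{equation}\label{eq:K}
\int_{s\ge p}s\,d\gamma\le t(p)\,\gamma(\{s<p\})\,,\qquad 0<p<1\,.
\end{equation}
By \eqref{eq:shadow} with $x_0=w$, the distribution of $\dot y$ on a
hollow belongs to $\mathcal K$. So do the multiples of $\delta_0$, and
$\mathcal K$ is closed under countable sums of finite mass. Returning to
the whole profile, let $\alpha$ and $\beta$ be the distributions of
$\dot y$ on $\{y=m,\ \dot y>0\}$ and on $\{y=m,\ \dot y<0\}$. With
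Proposition~\ref{pr:rec}, applied on each side of $x_*$, we get
\begin{equation}\label{eq:dec}
\nu_y=\alpha+\beta+\gamma\,,\qquad
\int s\,d\alpha=\int|s|\,d\beta=h\le H\,,\qquad\gamma\in\mathcal K\,.
\end{equation}

This leads to a criterion that involves only the distribution. For a
finite measure $\nu$ with finite first moment put
$D(\nu)=\int_{s<0}|s|\,d\nu$. Let $\omega(\nu)$ be the least mass of a
measure $\beta\le\nu$ on $(-\infty,0)$ with
$\int|s|\,d\beta=\min\{H,D(\nu)\}$. The least mass is obtained by taking
the most negative slopes first, splitting an atom if necessary. In
words, $\omega(\nu)$ is the width of the steepest right side that can be
built from the slopes in $\nu$.

\begin{theorem}\label{th:single}
A measure $\nu$ on $\R$ of mass $2r$ is the distribution of a
single-impact profile if and only if $\int|s|\,d\nu<\infty$,
$\int s\,d\nu=0$, and both $\nu$ and $\check\nu$ satisfy
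\begin{equation}\label{eq:crit}
\int_{s\ge p}s\,d\nu\le H+t(p)\big(\nu(\{s<p\})-\omega(\nu)\big)\,,
\qquad0<p\le1\,.
\end{equation}
\end{theorem}

\begin{proof}
Let $\nu=\nu_y$. The conditions on the first moment hold because $y$ is
absolutely continuous and $y(\pm r)=0$. In the notation of
\eqref{eq:dec}, put $Y=\int_{s\ge p}s\,d\gamma$ and $d=H-h$. The left
side of \eqref{eq:crit} is at most $H+Y-d$. If $Y\le d$ we are done,
because $\omega(\nu)\le\nu(\{s<p\})$. If $Y>d$, then $p<1$ and
$D(\gamma)\ge Y$. Adding to $\beta$ the fraction $d/D(\gamma)$ of the
restriction of $\gamma$ to $(-\infty,0)$, we obtain a competitor in the
definition of $\omega(\nu)$. Hence
\[
\omega(\nu)\le\beta(\R)+\frac dY\,\gamma(\{s<p\})\,.
\]
Since $\nu(\{s<p\})\ge\beta(\R)+\gamma(\{s<p\})$, it follows from
\eqref{eq:K} that
\[
t(p)\big(\nu(\{s<p\})-\omega(\nu)\big)
\ge\Big(1-\frac dY\Big)\,t(p)\,\gamma(\{s<p\})\ge Y-d\,.
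\]
This proves \eqref{eq:crit} for $\nu$, and by symmetry for $\check\nu$.

Conversely, let $\nu$ satisfy the conditions. If $D(\nu)\le H$, take for
$\dot y$ the non-increasing function with distribution $\nu$. This gives
a concave profile, of height $D(\nu)$. Suppose that $D(\nu)>H$. Let
$\beta\le\nu$ consist of the most negative slopes and $\alpha\le\nu$ of
the greatest slopes, with $\int s\,d\alpha=\int|s|\,d\beta=H$. Then
$\beta(\R)=\omega(\nu)$, and $\gamma=\nu-\alpha-\beta$ has mean zero and
mass $w>0$. Let $0<p\le1$. If $\gamma(\{s\ge p\})>0$, then $\alpha$ is
concentrated on $[p,\infty)$, and \eqref{eq:crit} reads
$\int_{s\ge p}s\,d\gamma\le t(p)\gamma(\{s<p\})$. If
$\gamma(\{s\ge p\})=0$, this inequality is trivial. For $p=1$ it says
that $\gamma(\{s\ge1\})=0$. The same holds for $\check\gamma$, so
$\gamma\in\mathcal K$.

Let $u$ be the convex function on $[0,w]$ with $u(0)=u(w)=0$ whose
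derivative has distribution $\gamma$. If $\dot u(x)=p\in(0,1)$, then
$x\ge x_p:=\gamma(\{s<p\})$, and
\[
u(x)\ge u(x_p)=-\int_{s\ge p}s\,d\gamma\ge-t(p)\,x_p\ge-t(p)\,x\,.
\]
So the ray reflected at $x$ passes through or above $(0,0)$. By
convexity it does not go below the graph before that, and afterwards it
keeps rising. Negative slopes are treated in the same way.

Now form a profile from a concave arc with slope distribution $\alpha$,
rising from $(-r,0)$ to height $H$, then $n$ copies of the graph of $u$
reduced $n$ times, and then a concave arc with slope distribution
$\beta$. For large $n$ it takes values in $[0,H]$. It lies below each
tangent line of the two arcs, so the particles falling on the arcs also
have one impact. Its distribution is $\nu$.
\end{proof}

To minimize the resistance we need the best hollow. Put
\[
\sigma=2\int_{1/2}^1f(s)\,ds=\arctan\frac34\approx0.6435\,.
\]
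The inequality in the next proposition, and the fact that
\eqref{eq:par} attains it, are due to Akopyan and Plakhov \cite{AP}, for
functions that are $C^1$ on an open set of full measure. They also use a
convex rearrangement of slopes, as we did above. We give a different
proof, based on \eqref{eq:shadow}, which covers our profiles and shows
that there is no other case of equality.

\begin{proposition}\label{pr:hollow}
On a hollow $(a,b)$ of width $w$ one has
$\int_a^bf(\dot y)\,dx\ge\sigma w$. Equality holds if and only if
\begin{equation}\label{eq:par}
y(x)=y(a)+\frac{\max\{x-a,\,b-x\}^2-w^2}{2w}\,,\qquad a\le x\le b\,.
\end{equation}
\end{proposition}

\begin{proof}
Translate the hollow as before. Let $F$ be one of the functions
$F_1(s)=\frac45-f(s)$ and $F_2(s)=s-\frac12$. Both vanish at $\frac12$
and satisfy $\frac12\le F'\le1$ on $[\frac12,1]$. On this interval put
\[
G(s)=\frac1{1+s^2}\int_{1/2}^s2pF'(p)\,dp\,,\qquad
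g(s)=G'(s)=\frac{2s}{1+s^2}\big(F'(s)-G(s)\big)\,.
\]
We have $G(s)\le(s^2-\frac14)/(1+s^2)\le\frac38$, so $g>0$. Moreover,
\begin{equation}\label{eq:mult}
F(s)=\int_{1/2}^s\big(s+t(p)\big)g(p)\,dp\,,\qquad
\int_{1/2}^1t(p)g(p)\,dp=\int_{1/2}^1F(s)\,ds\,.
\end{equation}
The first identity is checked by differentiation, using
$s+t(s)=(1+s^2)/(2s)$. The second follows from the first, because
$\int_p^1(s+t(p))\,ds=t(p)$. Multiplying \eqref{eq:shadow} by $g(p)$ and
integrating, we get
\begin{equation}\label{eq:F}
\int_{\{0<x<x_0,\ \dot y\ge1/2\}}F(\dot y)\,dx
\le\int_{1/2}^1M_{t(p)}(x_0)\,g(p)\,dp\,.
\end{equation}
For $x_0=w$ the right side is $w\int_{1/2}^1F$. Take $F=F_1$, add the
mirror inequality, and note that $F_1(|s|)<0$ for $|s|<\frac12$. Then
\[
\int_0^wf(\dot y)\,dx=\frac45w-\int_0^wF_1(|\dot y|)\,dx
\ge\frac45w-2w\int_{1/2}^1F_1=\sigma w\,.
\]
For \eqref{eq:par} the slopes are uniformly distributed on
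$\frac12\le|s|\le1$, and equality holds.

Suppose now that equality holds. Then $|\dot y|\ge\frac12$ almost
everywhere, and \eqref{eq:shadow} with $x_0=w$ is an equality for almost
every $p\in(\frac12,1)$. Let $p\downarrow\frac12$, so that
$t(p)\to\frac34$. We see that the whole increase of $M_{3/4}$ takes
place on $\{\dot y>0\}$. So, almost everywhere,
$\dot M_{3/4}=\dot y+\frac34$ where $\dot y>0$, and $\dot M_{3/4}=0$
where $\dot y<0$. By symmetry, the function
$M^*(x)=\max_{x\le\xi\le w}(y(\xi)-\frac34\xi)$ has derivative
$\dot y-\frac34$ where $\dot y<0$, and zero where $\dot y>0$.

Let $y(x_0)=-d$ be the minimum of $y$ on the hollow. Every interval
$(x_0,x_0+\varepsilon)$ meets $\{\dot y>0\}$ in a set of positive
measure. Since the set of records is closed,
$M_{3/4}(x_0)=\frac34x_0-d$. In the same way $M^*(x_0)=-\frac34x_0-d$,
while $M^*(0)=0$. Let $A_\pm$ be the measure of
$\{0<x<x_0:\pm\dot y>0\}$, and let $S_\pm$ be the integral of $|\dot y|$
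over this set. Integrating the derivatives of $M_{3/4}$ and $M^*$ over
$(0,x_0)$ gives
\begin{equation}\label{eq:AS}
S_++\tfrac34A_+=\tfrac34x_0-d\,,\qquad
S_-+\tfrac34A_-=\tfrac34x_0+d\,.
\end{equation}
As $S_-=S_++d$ and $A_-=x_0-A_+$, the second equation says that
$S_+=\frac34A_+$. Hence $M_{3/4}(x_0)=\frac32A_+$.

The function $\tau\mapsto M_\tau(x_0)$ is convex and vanishes at zero,
so $M_\tau(x_0)\le2A_+\tau$ for $0\le\tau\le\frac34$. Since $y<0$ on
$(0,x_0]$, the points $x_\tau$ where the maximum $M_\tau(x_0)$ is
attained tend to zero with $\tau$. Thus
$M_\tau(x_0)\le\tau x_\tau=o(\tau)$. If $A_+$ were positive,
\eqref{eq:F} and \eqref{eq:mult} with $F=F_2$ would give
\[
\tfrac14A_+=S_+-\tfrac12A_+<2A_+\int_{1/2}^1t(p)g(p)\,dp=\tfrac14A_+\,.
\]
So $A_+=0$, and $d=\frac34x_0$ by \eqref{eq:AS}. By symmetry, $\dot y>0$
almost everywhere on $(x_0,w)$, and $d=\frac34(w-x_0)$. Therefore
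$x_0=w/2$ and $d=3w/8$.

Finally consider, as in \cite{AP}, the function $\rho=\sqrt{x^2+y^2}-y$
on $[w/2,w]$. One has $t(x/\rho)=-y/x$, so \eqref{eq:sic} at $\xi=0$
means that $\dot y\le x/\rho$. Hence
$\dot\rho=(x-\rho\dot y)/\sqrt{x^2+y^2}\ge0$. But $\rho(w/2)=\rho(w)=w$,
so $\rho\equiv w$. This is \eqref{eq:par} on the right half of the
hollow. The left half follows by symmetry.
\end{proof}

Now take $\kappa=\sigma$ and $p=\max\{p_\sigma,H/r\}$. By
Proposition~\ref{pr:hollow}, and because $f(0)=1>\sigma$, the measure
$\gamma$ in \eqref{eq:dec} satisfies
$\int f\,d\gamma\ge\sigma\gamma(\R)$. Applying \eqref{eq:tan} to
$\alpha$ and $\beta$, and using $\eta\le\sigma$, we obtain
\begin{equation}\label{eq:lowS}
2R[y]\ge\eta\big(2r-\gamma(\R)\big)-2\lambda h+\sigma\gamma(\R)
\ge2\Phi_\sigma\,.
\end{equation}
Suppose that equality holds throughout. Then $h=H$, we have
$|\dot y|=p$ almost everywhere on $\{y=m\}$, and every hollow has the
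form \eqref{eq:par}. The set $\{y=m\}$ has measure $2H/p$. If
$H\ge p_\sigma r$ this measure is $2r$, and $y$ is the triangle.

Let $H<p_\sigma r$. We claim that the ends of every hollow are at height
$H$. Otherwise there is, say, a hollow $(a,b)$ to the left of $x_*$ with
$y(a)=z<H$. On $[b,x_*]$ the function $m$ rises from $z$ to $H$. So, for
each $\varepsilon>0$, the points $x>b$ with $\dot y(x)=p$ and
$y(x)<z+\varepsilon$ form a set of positive measure. Since $t(p)<0$,
condition \eqref{eq:sic} at $\xi=a$ gives
$z\le z+\varepsilon+t(p)(b-a)$, which is false for small $\varepsilon$.
The claim follows. Thus $y$ has two straight sides of slopes $\pm p$,
and the hollows cover the interval between them up to a null set. The
hollow \eqref{eq:par} has depth $3w/8$, so $w\le8H/3$.

Conversely, a function of this form is Lipschitz and takes values in
$[0,H]$. It is a single-impact profile, because it lies below the lines
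containing its sides, and each parabolic arc has its focus at the
opposite end of its hollow. It gives equality in \eqref{eq:lowS}. We
have proved the following.

\begin{theorem}\label{th:singlemin}
The single-impact problem has a solution for all $r$ and $H$, and the
minimum is $\Phi_\sigma$, where $\sigma=\arctan(3/4)$,
$p_\sigma\approx1.690$ and $\lambda(p_\sigma)\approx0.2273$.
\begin{itemize}
\item If $H\ge p_\sigma r$, the minimum is $r^3/(r^2+H^2)$, and the
triangle is the only minimizer.
\item If $H<p_\sigma r$, the minimum is $\sigma r-\lambda(p_\sigma)H$.
Put $r_0=r-H/p_\sigma$. A profile is a minimizer if and only if
$y=p_\sigma(r-|x|)$ for $|x|\ge r_0$, and $(-r_0,r_0)$ is covered, up to
a null set, by disjoint open intervals $(a,b)$ of length at most $8H/3$
on each of which $y$ is given by \eqref{eq:par} with $y(a)=H$.
\end{itemize}
\end{theorem}

\begin{remark}
Below the thresholds the triangle is not even a local minimizer in the
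uniform norm. Let $\kappa=\sigma$ or $\kappa=1/2$, and let
$H<p_\kappa r$. Replace the triangle by the trapezium with a top of
width $2\varepsilon$. For $\kappa=\sigma$, cover the top with small
hollows \eqref{eq:par}. For $\kappa=1/2$, lower the top slightly, cover
it with small wells having $N$ large and all $|s_i|$ near $1$, and apply
Proposition~\ref{pr:approx}. The resistance is equal, or arbitrarily
close, to $\kappa\varepsilon+(r-\varepsilon)f(H/(r-\varepsilon))$. The
derivative of this expression at $\varepsilon=0$ is $\kappa-\eta(H/r)$,
which is negative because $\eta>\kappa$ on $(0,p_\kappa)$.
\end{remark}

\section{Conclusion}

Once the resistance is computed from the actual trajectories, the
two-dimensional Newton's problem needs no monotonicity assumption. Its
value is always given by \eqref{eq:Phi}: with $\kappa=1$ for the
monotone profiles of \cite{ST}, with $\kappa=\arctan(3/4)$ for all
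single-impact profiles, and with $\kappa=1/2$ for all admissible
profiles. The triangle is optimal exactly when $H/r$ is at least $1$,
$1.6899\ldots$ and $2.0581\ldots$, respectively. Below the threshold the
single-impact problem has infinitely many solutions, and the
multiple-impact problem has none. Theorems~\ref{th:multi} and
\ref{th:single} apply equally to any other cost that depends
continuously on the distribution of outgoing velocities. We have not
treated bodies with overhangs, nor a fixed bound greater than one on the
number of impacts.

\end{document}
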